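# Preference-Free Safe Multi-Objective Reinforcement Learning: An Exact Memory Threshold for Primal Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

In preference-free multi-objective reinforcement learning (MORL), the learner explores once and must then return a safe, near-optimal policy for every preference. The output is usually a mixture of many policies. Primal averaging compresses the mixture into one Markov policy, but it requires occupancy measures, whose estimation cost grows with the number of states. We determine how far the output can be compressed when only optimal action-value functions are learnable. With $n$ constraints and linear preferences over $m$ objectives, the answer is exactly $\lceil (n+1)/2\rceil$ memory states, half of the Carathéodory number. For each fixed $n$, under state aggregation with coverage, a mixture of this many Markov policies is learnable with zero constraint violation and polynomially many episodes, whatever the number of states. With one memory state fewer, every learner needs $2^{\Omega(m)}$ samples. This holds even if the dynamics are deterministic, all optimal action values are given, and the memory may be updated at every step. In particular, a single Markov policy is efficiently learnable with one constraint and not with two. For smooth Tchebycheff scalarization with given optimal action values, the exact threshold is $\lceil (m+n)/2\rceil$.

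## 1 Introduction

A deployed reinforcement learning (RL) system often serves users who weigh its objectives differently. *Multi-objective reinforcement learning* (MORL) models this with a vector of rewards and a preference over its entries. In the *preference-free* protocol, all data are collected before any preference is announced (Wu et al., 2021; Qiu et al., 2024). A common way to store the result of exploration is a *critic* that gives the optimal action values for every weighting of the rewards (Barrett and Narayanan, 2008; Abels et al., 2019). Without constraints, acting greedily on this critic serves every linear preference.

Safety constraints break this recipe. A policy that is greedy for the optimal Lagrange multiplier can be unsafe or suboptimal (Calvo-Fullana et al., 2024). The standard remedy is to draw one of many greedy policies at the start of the episode. Li et al. (2026) recently gave a preference-free tabular algorithm that is safe throughout learning and outputs a *single Markov policy*, induced by the average of the iterates' occupancy measures. That average is defined through the true transition kernel, and their guarantee is polynomial in the number of states. Large problems offer neither a kernel nor a table, so we ask:

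> *If exploration yields only optimal critics, can safe Pareto optimal behavior still be delivered by one Markov policy? If not, exactly how much memory is needed?*

Three difficulties arise. First, critics do not determine the dynamics. The planner does not know how often a state is visited, yet its randomization must meet every cost threshold. Second, the relevant information lies in ties between actions, and estimation error destroys ties. Third, an optimal Markov policy always exists. A lower bound on memory must therefore be statistical, and it must cover policies that rewrite their memory as they go.

We introduce `BGP` (Balanced-Gap Planning). Its components are Markov policies that equalize two optimality gaps at every state, which fixes one coordinate of the value vector regardless of the dynamics. Each component then does the work of two greedy policies. A rank argument shows that no policy can do better with its memory.

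**Contributions.** **(i)** From approximate critics alone, `BGP` returns a safe, near-optimal mixture of $\lceil (n+1)/2\rceil$ Markov policies for any linear preference. For smooth Tchebycheff scalarization, which covers the safe Pareto front, it uses $\lceil (m+n)/2\rceil$ policies. Under state aggregation with coverage, the critics can be learned with zero violation and no dependence on the number of states. **(ii)** Any learner whose policies have fewer than $\lceil (n+1)/2\rceil$ memory states needs exponentially many samples in $m$. For each fixed $n$, this gives a complete polynomial-versus-exponential dichotomy. **(iii)** The count $\lceil (m+n)/2\rceil$ is also exact. Given exact critics, that much memory needs no samples, while less memory needs $\Omega(\epsilon^{-(m-1)/2})$ samples.

**Related Work.** Exploration for many rewards has been studied extensively in tabular models (Wu et al., 2021; Ridel and Cohen, 2026; Chen and Zhang, 2026). With constraints or Tchebycheff criteria, Miryoosefi and Jin (2022) and Qiu et al. (2024) return mixtures whose size grows with the required accuracy. Huang et al. (2023) and Li et al. (2026) obtain Markov policies, but they learn a transition model. We work with aggregations that preserve only optimal action values (Li et al., 2006; Dong et al., 2019).

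In a known model, $n+1$ deterministic policies suffice by Carathéodory's theorem (Feinberg and Shwartz, 1996; Altman, 1999). Beutler and Ross (1985) handle one constraint by randomizing between two Lagrangian-optimal policies, with a bias computed from the model. Our rule also mixes two greedy actions, but reads a state-dependent bias from the critics. Other methods carry a real-valued budget or target along the trajectory (Boutilier and Lu, 2016; Dima et al., 2024), or seek last-iterate convergence for one fixed problem (Lu et al., 2026). Our geometric step is a quantitative relative of Carathéodory theorems for faces (Lawrence and Soltan, 2013; Dobbins, 2015). It uses the classical idea that normals of two-dimensional faces have codimension two (Anderson and Klee, 1952). We prove the versions we need.

## 2 Preliminaries

We study an episodic MDP with horizon $H$, finite action set $\mathcal A$, and fixed initial state $s_1$. The state space $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$ is finite but arbitrarily large. There are $m$ nonnegative rewards $r_i$ and $n$ nonnegative costs $c_j$, observed through unbiased samples in $[0,1]$. Each is scaled so that its per-step maxima sum to at most one. This covers both cumulative and stepwise constraints. The expected totals under a policy $\pi$ are $V_i^r(\pi)$ and $V_j^c(\pi)$. We write $\Delta_p$ for the probability simplex in $\mathbb R^p$.

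**Safety Constraints and Safe Policies.** A policy is *safe* if $V_j^c(\pi)\le\tau_j$ for all $j\in[n]$. As in Li et al. (2026), the expectation includes the policy's initial randomization. Optima are taken over all safe policies. Restricting to Markov policies gives the same optima (Derman and Strauch, 1966).

**Assumption 1.** *The learner knows a policy $\pi^\dagger$ and a margin $\varrho\in(0,1]$ with $V_j^c(\pi^\dagger)\le\tau_j-\varrho$ for all $j$.*

**Memory.**

**Definition 2.** *A policy has $k$ memory states if it keeps a variable $y_h\in[k]$, initialized at random. It draws $a_h$ from a law depending on $(s_h,y_h)$, and draws $y_{h+1}$ from a law depending on $(s_h,y_h,a_h,s_{h+1})$.*

Markov policies have one memory state. A mixture of $k$ Markov policies has $k$ memory states and never updates them.

**Critics.** Let $g=(r_1,\dots,r_m,-c_1,\dots,-c_n)$ be the signal vector and $\boldsymbol V(\pi)$ its expected total. Let $Q^w$ be the optimal action-value function for the scalar reward $\langle w,g\rangle$. Define
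$$J(w):=\max_aQ^w(s_1,a),\qquad \Gamma^w(s,a):=\max_{a'}Q^w(s,a')-Q^w(s,a).$$
We have $|Q^w-Q^{w'}|\le\|w-w'\|_1$. Telescoping the Bellman equation gives, for every policy,
$$J(w)-\langle w,\boldsymbol V(\pi)\rangle=\sum_{h=1}^H\mathbb E^\pi\,\Gamma^w(s_h,a_h).\tag{1}$$

**Definition 3.** *Given functions $\{\widehat Q^w\}_{w\ge0}$, let $\mathrm{err}^w(s):=\max_a|\widehat Q^w(s,a)-Q^w(s,a)|$. They are $\eta$-accurate critics if $\mathbb E^\pi\,\mathrm{err}^w(s_h)\le\eta\|w\|_1$ for all $w\ge0$, all $h$, and all $\pi$.*

We write $\widehat\Gamma^w$ for the gaps computed from $\widehat Q^w$.

## 3 Scalarization of Multiple Objectives

For a preference $\lambda\in\Delta_m$, we minimize one of two criteria of the reward values $x=(V_i^r(\pi))_{i\in[m]}$. The *linear* criterion is $\Psi_\lambda(x)=-\langle\lambda,x\rangle$. The *smooth Tchebycheff* criterion (Lin et al., 2024) is
$$\Psi_\lambda(x)=\mu\log\sum_{i=1}^m\exp\bigl(\lambda_i(V_i^*+\iota-x_i)/\mu\bigr).$$
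Here $\mu>0$, $\iota\in(0,1]$, and $V_i^*$ is the largest value of objective $i$ over safe policies. Li et al. (2026) show that its safe minimizers trace the entire safe Pareto front. Both criteria are convex, nonincreasing, and $1$-Lipschitz in $\ell_\infty$.

**Performance Metric.** For a safe policy, $\mathrm{SubOpt}_\lambda(\pi)$ is the excess of its criterion value over the safe minimum. A preference-free learner collects data and then outputs a map $\lambda\mapsto\widehat\pi_\lambda$. Following Wu et al. (2021), we require a guarantee for all preferences at once. The learner is *$(\epsilon,\delta)$-correct with $k$ memory states* if, with probability at least $1-\delta$, every $\widehat\pi_\lambda$ is safe, has $k$ memory states, and satisfies $\mathrm{SubOpt}_\lambda(\widehat\pi_\lambda)\le\epsilon$.

## 4 Safe Multi-Objective Planning from Critics

The planner works with $p\ge2$ signals. For the smooth Tchebycheff criterion, these are the $p=m+n$ entries of $g$. For the linear criterion, we merge the objectives and use the $p=n+1$ signals $(\langle\lambda,r\rangle,-c)$. Their critics form a subfamily of the original ones, with the same accuracy. In this section, $\boldsymbol V$, $J$, and $w$ refer to the $p$ signals.

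The critic at the initial state defines the compact convex set
$$\widehat{\mathcal V}:=\Bigl\{x\in[-1,1]^p:\ \langle w,x\rangle\le\max_a\widehat Q^w(s_1,a)+\eta\|w\|_1\ \text{ for all }w\ge0\Bigr\}.$$
Let $\widehat J(w):=\max_{x\in\widehat{\mathcal V}}\langle w,x\rangle$. Definition 3 with $h=1$ gives
$$\boldsymbol V(\pi)\in\widehat{\mathcal V}\ \text{ for all }\pi,\qquad 0\le\widehat J(w)-J(w)\le2\eta\|w\|_1\ \text{ for all }w\ge0.\tag{2}$$
The *cap* of depth $\zeta$ in direction $w$ is
$$\mathrm{Cap}_\zeta(w):=\{x\in\widehat{\mathcal V}:\langle w,x\rangle\ge\widehat J(w)-\zeta\}.$$

Fix $\epsilon\in(0,1)$ and an integer $k\ge p/2$. Set
$$\kappa:=\frac{2k}{2k-p+1},\quad\alpha:=\frac\epsilon{48},\quad\sigma:=\frac\epsilon{8p},\quad\zeta:=\Bigl(\frac\epsilon{40p}\Bigr)^{6\kappa},\quad\beta:=\frac\zeta{16H}.$$
A set is *thin* if none of its projections onto two coordinates contains a closed cell of the grid $\alpha\mathbb Z^2$.

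Let $\mathcal N\subset\Delta_p$ consist of the points whose first $p-1$ coordinates are multiples of $\zeta/(16p)$. Every point of $\Delta_p$ is within $\ell_1$ distance $\zeta/8$ of $\mathcal N$, and $|\mathcal N|\le(17p/\zeta)^{p-1}$.

---

**Algorithm 1: `BGP`.** *Input:* a target $v\in\widehat{\mathcal V}$.

1. Choose offsets $\xi_1,\dots,\xi_k\in[\sigma,2\sigma]^p$ and indices $l(u)\in[k]$ such that $\mathrm{Cap}_\zeta(u+\xi_{l(u)})$ is thin for every $u\in\mathcal N$.
2. Define $q:\Delta_p\to\Delta_k$ by $q_l(w)\propto\sum_{u:\,l(u)=l}\max\{0,\ \zeta/4-\|w-u\|_1\}$.
3. Find $w\in\Delta_p$ and $x^l\in\mathrm{Cap}_0(w+\xi_l)$ such that $x=\sum_lq_l(w)x^l$ satisfies $\langle w,v-x\rangle=\max_j(v_j-x_j)$.
4. Return the mixture that follows `Balance`$(w+\xi_l,x^l)$ with probability $q_l(w)$.

**Subroutine 1: `Balance`$(w,x)$.**

1. Let $j$ be a coordinate with the largest range on $\mathrm{Cap}_{\zeta/2}(w)$.
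2. Find $t\in[-\beta,\beta]$ such that $w^\pm:=w+(t\pm\beta)e_j$ satisfy $\widehat J(w^+)-\widehat J(w^-)=2\beta x_j$.
3. Return the following Markov policy. At state $s$, let $a^\pm$ be greedy for $\widehat Q^{w^\pm}$. Play $a^+$ with probability
$$\frac{\widehat\Gamma^{w^+}(s,a^-)}{\widehat\Gamma^{w^+}(s,a^-)+\widehat\Gamma^{w^-}(s,a^+)},$$
where $0/0:=1$, and play $a^-$ otherwise.

---

Planning consults the critic only at $s_1$. Execution evaluates it at two weight vectors per step.

**Theoretical Results.** `BGP` reaches any target in $\widehat{\mathcal V}$.

**Theorem 4 (Accuracy of `BGP`).** *Let $k\ge p/2$, and let the critics be $\eta$-accurate with*
$$\eta\le\eta_0(\epsilon):=\frac\epsilon{384H^2}\Bigl(\frac\epsilon{40p}\Bigr)^{6\kappa}.$$
*For every $v\in\widehat{\mathcal V}$, all steps of Algorithm 1 can be carried out. Its output $\widehat\pi$ is a mixture of at most $k$ Markov policies with $\boldsymbol V(\widehat\pi)\ge v-\epsilon\mathbf 1$.*

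We always have $\kappa\le p$. If $k\ge(1+\gamma)p/2$, then $\kappa\le1+1/\gamma$. Thus, for fixed $\gamma>0$, the required accuracy is inverse polynomial in all parameters.

To serve a preference, put $\epsilon':=\epsilon\varrho/4$. Let $\widehat{\mathcal V}_{\rm safe}$ be the set of points in $\widehat{\mathcal V}$ whose $j$-th cost is at most $\tau_j-\epsilon'$ for every $j$. For the smooth Tchebycheff criterion, replace $V_i^*$ by the maximum of coordinate $i$ over $\widehat{\mathcal V}_{\rm safe}$. Choose $v$ to minimize the criterion on $\widehat{\mathcal V}_{\rm safe}$, and run `BGP` at accuracy $\epsilon'$.

**Theorem 5 (Safety and suboptimality gap of `BGP`).** *Suppose Assumption 1 holds and $\eta\le\eta_0(\epsilon\varrho/4)$. For every $\lambda$, this procedure returns a safe policy with $\mathrm{SubOpt}_\lambda\le\epsilon$. One may take $k=\lceil(n+1)/2\rceil$ for the linear criterion and $k=\lceil(m+n)/2\rceil$ for the smooth Tchebycheff criterion.*

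## 5 Preference-Free Safe Multi-Objective RL

We now learn the critics in a model that may have arbitrarily many states.

**Assumption 6 (Aggregation with coverage).** *The learner knows a label map $z:\mathcal S\to\mathcal Z$ whose value determines the step. For every $w\ge0$, $Q^w(s,a)$ depends on $s$ only through $z(s)$. The learner also knows a policy $\pi^{\rm e}$, possibly unsafe, that visits each label–action pair with probability at least $\nu$.*

States with the same label may have different transitions, even at the level of labels.

The algorithm `PF-BGP` explores for $T$ episodes. In each one, it follows $\pi^{\rm e}$ with probability $\varrho$ and $\pi^\dagger$ otherwise. This is the baseline mixing of Stradi et al. (2025) and Li et al. (2026). It then builds the empirical MDP on labels and passes the optimal action values of that MDP to `BGP`.

**Theoretical Results.**

**Theorem 7 (Safety and sample complexity of `PF-BGP`).** *Suppose Assumptions 1 and 6 hold and $k\ge p/2$. Every policy executed by `PF-BGP` is safe. The algorithm is $(\epsilon,\delta)$-correct with $k$ memory states after*
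$$T=O\!\left(\frac{H^6}{\nu}\Bigl(|\mathcal Z|+\log\frac{(m+n)|\mathcal Z||\mathcal A|}{\delta}\Bigr)\Bigl(\frac{160p}{\epsilon\varrho}\Bigr)^{12\kappa+3}\right)$$
*episodes.*

The next theorem shows that the memory cannot be reduced. For $2k<N$, define
$$\epsilon_{N,k}:=(3N)^{-2-N/(N-2k)}.$$

**Theorem 8 (Exponential lower bound).** *Let $m\ge2$, $N=n+1$, and $1\le k<N/2$. There is a family of deterministic MDPs with $m$ objectives, $n$ stepwise constraints, and $H=\lfloor m/2\rfloor+3$ that has the following properties.*

1. *All members have the same rewards, costs, and functions $Q^w$ for every $w\in\mathbb R^{m+n}$.*
2. *Assumptions 1 and 6 hold with common $\pi^\dagger$, $\pi^{\rm e}$, and $z$. Moreover, $\varrho=1/N$, $|\mathcal Z|\le H+3\cdot4^N$, and $|\mathcal A|,1/\nu\le2^{O(n)}$.*
3. *For the linear criterion and $\epsilon=\epsilon_{N,k}/(2m)$, every learner that is $(\epsilon,1/2)$-correct with $k$ memory states on the family needs more than $2^{\lfloor m/2\rfloor}-16^N$ samples. The same holds for the smooth Tchebycheff criterion with $\epsilon=\epsilon_{N,k}/(2m^2)$ and any $\mu,\iota$.*

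*A sample may be an episode of any policy, safe or not, or a simulator query at any state–action pair.*

Theorems 7 and 8 together give our main result.

**Corollary 9 (Memory threshold).** *Fix $n,k\ge1$, and consider linear preferences under Assumptions 1 and 6. An $(\epsilon,\delta)$-correct learner with $k$ memory states and sample complexity polynomial in*
$$m,\ H,\ |\mathcal Z|,\ |\mathcal A|,\ 1/\nu,\ 1/\varrho,\ 1/\epsilon,\ \log(1/\delta)$$
*exists if and only if $k\ge\lceil(n+1)/2\rceil$. When it exists, it can be chosen to incur zero constraint violation.*

Hence, with two or more constraints, no sample-efficient method can reproduce the Markov output of primal averaging in this model. The hard instances rely on the preference-free protocol. If a linear preference is announced first, three simulator queries suffice to find an optimal Markov policy in them.

## 6 Extensions

Theorem 8 uses only the constraints to force memory. Under smooth Tchebycheff scalarization, the objectives force memory as well, and the larger count in Theorem 5 is exact.

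**Theorem 10 (Threshold for the entire safe Pareto front).** *Fix $m\ge2$, $n\ge0$, $\mu$, $\iota$, and $1\le k<(m+n)/2$. There is a constant $c>0$ such that the following holds for every $\epsilon\in(0,c]$. Some family of deterministic MDPs satisfies Assumption 1 with a common baseline and has common rewards, costs, and optimal critics. On this family, every learner that is $(\epsilon,1/2)$-correct with $k$ memory states for the smooth Tchebycheff criterion needs at least $c\,\epsilon^{-(m-1)/2}$ samples.*

The critics of this family are known exactly. By Theorem 5, a learner with $\lceil(m+n)/2\rceil$ memory states therefore needs no samples on it. Unlike Corollary 9, this comparison concerns given critics and does not include the cost of learning them.

## 7 Theoretical Analysis

We explain why both bounds meet at one half. Complete proofs are in the appendices.

### 7.1 Proof Sketch of Theorem 4

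`Balance` makes the two expected gaps equal at every state. By (1), its total regrets for $w^+$ and $w^-$ are then equal, however often each state is visited. Subtracting the regrets shows that coordinate $j$ of its value equals a finite difference of $J$. The policy is also nearly optimal for $w$. If the cap at $w$ is close to a segment, these two facts determine its whole value vector.

Directions whose caps are not close to segments occupy a set of codimension two. So $k$ generic translates of this set have no common point in the $(p-1)$-dimensional simplex once $2k>p-1$. Every direction can then use at least one good translate, and a fixed-point argument selects the direction that reaches the target.

### 7.2 Proof Sketch of Theorem 8

The constraints force the agent to produce a nearly uniform outcome in $[N]$. The agent first chooses between two overlapping sets of outcomes, without knowing how they will be subdivided. Its future behavior must compensate for the overlap, and this information must pass through memory.

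We shrink the overlap one outcome at a time, always removing the side that the policy favors. This yields a triangular system of outcome laws at a single final state with at least $N/2$ actions. A policy with $k$ memory states can generate only a $k$-dimensional space of laws there. Finally, exponentially many preferences lead to separate copies of this construction, and the learner cannot inspect them all.

## 8 Conclusion

When preference-free exploration yields only optimal critics, safe control needs exactly $\lceil(n+1)/2\rceil$ memory states for linear preferences. With given critics, traversing the safe Pareto front needs exactly $\lceil(m+n)/2\rceil$. At the threshold, the degree of our polynomial bound grows with the number of signals, and we do not know whether this is necessary. Our guarantees concern samples and memory. We do not claim that the fixed point in `BGP` can be computed in time polynomial in $p$.

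## Appendix A. Proof of Theorem 4

### A.1 Lemmas

**Lemma 11.** *Let $C$ be compact, convex, and thin, and let $j$ be a coordinate with the largest range on $C$. For all $x,x'\in C$,*
$$\|x-x'\|_\infty\le|x_j-x'_j|+12\alpha.$$

*Proof.* Let $\ell$ be the largest range. We may assume $\ell>0$. Choose $a,b\in C$ with $b_j-a_j=\ell$. Fix $i\ne j$ and project onto the plane with horizontal coordinate $j$ and vertical coordinate $i$. The line through $a$ and $b$ has slope at most one in absolute value.

Suppose $x\in C$ has vertical distance $d$ from this line. The triangle $abx$ has area $\ell d/2$. It lies in a square of side $\ell$, so its perimeter is at most $4\ell$ and its inradius is at least $d/4$. A disk of radius $\sqrt2\alpha$ contains a grid cell. Thinness therefore gives $d<4\sqrt2\alpha<6\alpha$. Applying this to both $x$ and $x'$ proves the claim. ∎

**Lemma 12.** *Suppose $w\ge\sigma\mathbf 1$, $\|w\|_1\le5/4$, and $\mathrm{Cap}_{\zeta/2}(w)$ is thin. For every $x\in\mathrm{Cap}_0(w)$, the policy $\pi=$ `Balance`$(w,x)$ is well defined and satisfies $\|\boldsymbol V(\pi)-x\|_\infty\le\epsilon/2$.*

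*Proof.* Since $x$ attains $\widehat J(w)$, we have $\widehat J(w\pm2\beta e_j)\ge\widehat J(w)\pm2\beta x_j$. Thus $\widehat J(w^+)-\widehat J(w^-)$ is at most $2\beta x_j$ at $t=-\beta$ and at least $2\beta x_j$ at $t=\beta$. By continuity, the required $t$ exists. Since $2\beta\le\sigma$, the resulting vectors satisfy $w^\pm\ge0$, $\|w^\pm\|_1\le2$, and $\|w^\pm-w\|_1\le2\beta$. Note also that $\eta\le\epsilon\beta/(24H)$.

At a state $s$, put $A=\widehat\Gamma^{w^+}(s,a^-)$ and $B=\widehat\Gamma^{w^-}(s,a^+)$. Under $\pi(\cdot|s)$, both $\widehat\Gamma^{w^+}$ and $\widehat\Gamma^{w^-}$ have mean $AB/(A+B)$, or zero if $A=B=0$. Moreover, $|\widehat\Gamma^{w^\pm}-\Gamma^{w^\pm}|\le2\,\mathrm{err}^{w^\pm}$. Subtracting (1) for $w^-$ from (1) for $w^+$ gives
$$\bigl|J(w^+)-J(w^-)-2\beta\boldsymbol V_j(\pi)\bigr|\le8H\eta.$$
By (2), replacing $J$ by $\widehat J$ changes the difference by at most $4\eta$. Hence
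$$|\boldsymbol V_j(\pi)-x_j|\le6H\eta/\beta\le\epsilon/4.\tag{3}$$

Next, $\Gamma^w(s,a^\pm)\le\Gamma^{w^\pm}(s,a^\pm)+4\beta\le2\,\mathrm{err}^{w^\pm}(s)+4\beta$. Equations (1) and (2) give
$$\widehat J(w)-\langle w,\boldsymbol V(\pi)\rangle\le H(4\beta+8\eta)+4\eta\le8H\beta=\zeta/2.$$
So $\boldsymbol V(\pi)$ and $x$ both lie in $\mathrm{Cap}_{\zeta/2}(w)$. By Lemma 11 and (3), their distance is at most $\epsilon/4+12\alpha=\epsilon/2$. ∎

**Lemma 13.** *The offsets required in Step 1 of Algorithm 1 exist.*

*Proof.* Fix coordinates $i\ne j$ and a grid cell in $[-1,1]^2$. Let $W$ be the set of $w$ for which the $(i,j)$-projection of $\mathrm{Cap}_\zeta(w)$ contains this cell. By compactness of $\widehat{\mathcal V}$, the set $W$ is closed.

Suppose $w,w'\in W$ agree outside coordinates $i,j$. For $x\in\mathrm{Cap}_\zeta(w)$ and $x'\in\mathrm{Cap}_\zeta(w')$, we have $\langle w,x'-x\rangle\le\zeta$ and $\langle w',x-x'\rangle\le\zeta$. Adding gives $\langle w'-w,x-x'\rangle\le2\zeta$. Choosing $x,x'$ above suitable opposite corners of the cell yields $\alpha\|w'-w\|_1\le2\zeta$. Every $(i,j)$-slice of $W$ therefore has area at most $(2\zeta/\alpha)^2$.

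There are at most $4/\alpha^2$ cells. Let $\xi$ be uniform on $[\sigma,2\sigma]^p$ and put $L:=(40p/\epsilon)^3$. For any fixed $u$, Fubini's theorem gives
$$\Pr\bigl(\mathrm{Cap}_\zeta(u+\xi)\text{ is not thin}\bigr)\le\binom p2\frac{16\zeta^2}{\alpha^4\sigma^2}\le(L\zeta)^2.$$

Draw $\xi_1,\dots,\xi_k$ independently. We have $|\mathcal N|\le(L/\zeta)^{p-1}$ and $\zeta^{2k-p+1}=L^{-4k}$. The probability that all $k$ caps fail to be thin at some $u\in\mathcal N$ is thus at most
$$(L/\zeta)^{p-1}(L\zeta)^{2k}=L^{p-1-2k}<1.\qquad∎$$

### A.2 Proof of Theorem 4

Step 1 is possible by Lemma 13. The map $q$ is well defined and continuous because $\mathcal N$ is a $\zeta/8$-net.

For Step 3, consider the correspondence on $\Delta_p\times\widehat{\mathcal V}$ given by
$$(w,x)\ \mapsto\ \operatorname*{arg\,max}_{w'\in\Delta_p}\langle w',v-x\rangle\ \times\ \sum_{l=1}^kq_l(w)\,\mathrm{Cap}_0(w+\xi_l).$$
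It maps a nonempty compact convex set into itself, has nonempty convex values, and has a closed graph. Kakutani's theorem gives a fixed point, which is the pair required in Step 3.

Since $v\in\widehat{\mathcal V}$ and $x^l$ attains $\widehat J(w+\xi_l)$,
$$\langle w,v-x^l\rangle\le\langle\xi_l,x^l-v\rangle\le2\|\xi_l\|_1\le\epsilon/2.$$
Averaging over $l$ shows that $\max_j(v_j-x_j)=\langle w,v-x\rangle\le\epsilon/2$.

If $q_l(w)>0$, some $u\in\mathcal N$ has $l(u)=l$ and $\|w-u\|_1<\zeta/4$. For $x'\in\widehat{\mathcal V}$, the function $w\mapsto\widehat J(w)-\langle w,x'\rangle$ is $2$-Lipschitz in $\ell_1$. Hence $\mathrm{Cap}_{\zeta/2}(w+\xi_l)$ lies in $\mathrm{Cap}_\zeta(u+\xi_l)$ and is thin. Also, $w+\xi_l\ge\sigma\mathbf 1$ and $\|w+\xi_l\|_1\le5/4$.

Lemma 12 now places the value of component $l$ within $\epsilon/2$ of $x^l$. Therefore $\boldsymbol V(\widehat\pi)\ge x-(\epsilon/2)\mathbf 1\ge v-\epsilon\mathbf 1$. ∎

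## Appendix B. Proofs of Theorems 5 and 7

### B.1 Proof of Theorem 5

Let $\pi$ be safe. Mixing it with $\pi^\dagger$, with weight $\epsilon'/\varrho$ on the latter, gives costs at most $\tau_j-\epsilon'$. By (2), $\widehat{\mathcal V}_{\rm safe}$ thus contains a point whose reward coordinates are within $\epsilon'/\varrho$ of those of $\pi$.

Conversely, Theorem 4 turns any $v\in\widehat{\mathcal V}_{\rm safe}$ into a safe policy whose rewards are at least those of $v$ minus $\epsilon'$.

These two facts show that each estimate of $V_i^*$ has error at most $\epsilon'/\varrho$. Substituting the estimates changes the criterion by at most $\epsilon'/\varrho$ everywhere. Apply the first fact to an optimal safe policy and the second to the chosen target. Since the criterion is nonincreasing and $1$-Lipschitz,
$$\mathrm{SubOpt}_\lambda(\widehat\pi)\le\frac{\epsilon'}\varrho+\frac{2\epsilon'}\varrho+\epsilon'\le\epsilon.\qquad∎$$

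### B.2 Proof of Theorem 7

The executed policy has $j$-th cost at most $V_j^c(\pi^\dagger)+\varrho\le\tau_j$, so it is safe.

The episodes are independent and identically distributed. Condition on an episode visiting the label–action pair $(z,a)$. Let $\bar g(z,a)$ be the mean signal at that step and $\bar P(\cdot|z,a)$ the law of the next label. Averaging the Bellman equation over the underlying state, as in Li et al. (2006), gives
$$Q^w(z,a)=\langle w,\bar g(z,a)\rangle+\sum_{z'}\bar P(z'|z,a)\max_{a'}Q^w(z',a')\quad\text{for all }w\ge0.\tag{4}$$

Put $\eta=\eta_0(\epsilon\varrho/4)$ and $\Lambda=|\mathcal Z|+\log((m+n)|\mathcal Z||\mathcal A|/\delta)$. Take $T\ge CH^2\Lambda/(\varrho\nu\eta^2)$ for a large absolute constant $C$. By a Chernoff bound, with probability at least $1-\delta/2$, every pair is visited at least $T\varrho\nu/2$ times.

Given the episodes that visit a pair, its samples are independent with the conditional law above. Apply Hoeffding's inequality to each signal and to each subset of next labels. With overall probability at least $1-\delta$, every pair satisfies
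$$\|\widehat g(z,a)-\bar g(z,a)\|_\infty+\|\widehat P(\cdot|z,a)-\bar P(\cdot|z,a)\|_1\le\eta/H.$$

Since $|Q^w|\le\|w\|_1$, backward induction with (4) gives $|\widehat Q^w-Q^w|\le\eta\|w\|_1$ for all $w\ge0$ simultaneously. Theorem 5 then applies to every $\lambda$. Substituting the value of $\eta$ gives the stated bound. ∎

## Appendix C. Proof of Theorem 8

We use a three-step *gadget* with outcome set $O=[N]$.

- A first-layer state is a pair $(F,G)$ of nonempty sets with $F\cup G=O$. Its actions are left and right.
- A second-layer state is any pair $(B,B')$ of nonempty subsets of $O$. Left leads to the third-layer state $B$, and right leads to $B'$.
- At a third-layer state $B$, the agent chooses an outcome in $B$.

A *wiring* is a quadruple $(B_1,B_2,B_3,B_4)$ of nonempty sets with union $O$. There are at most $16^N$ wirings. Under a wiring, the gadget is entered at $(B_1\cup B_2,\ B_3\cup B_4)$. From there, left leads to $(B_1,B_2)$ and right leads to $(B_3,B_4)$. Every other first-layer state $(F,G)$ leads to $(F,F)$ or $(G,G)$, respectively.

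The gadget pays signals only at the third layer, as a function of the outcome. The optimal value of an action in the first two layers is therefore the largest scalarized payoff over the corresponding set. The optimal value on entry is the largest payoff over $O$. Consequently, *no optimal action value depends on the wiring*.

### C.1 Lemmas

**Lemma 14.** *Let $2k<N$. Fix a policy with $k$ memory states on the gadget, whose initial memory law may depend on the entry state. Under some wiring, the probability of some outcome differs from $1/N$ by more than $\epsilon_{N,k}$.*

*Proof.* Suppose not, and put $d:=N\epsilon_{N,k}\le1/5$. Under the wiring $(F,F,G,G)$, define
$$L^{F,G}(o):=N\Pr(\text{first action is left, outcome is }o),$$
and define $R^{F,G}$ in the same way for right. Then $|L^{F,G}+R^{F,G}-1|\le d$ in every coordinate.

*Step 1: choose a final state.* Start with $F_0=G_0=O$. For $t=1,\dots,N$, obtain $(F_t,G_t)$ from $(F_{t-1},G_{t-1})$ by deleting $t$ from one of the two sets. Delete it from the second if
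$$R^{F_{t-1},G_{t-1}}(t)\ge L^{F_{t-1},G_{t-1}}(t),$$
and from the first otherwise. For $t<N$, both sets contain $N$ and their union is $O$, so each step is defined.

The sets $F_N$ and $G_N$ partition $O$, so one of them has at least $N/2$ elements. The two cases are symmetric. Assume that $B:=F_N$ has size $b\ge N/2$.

Let $M$ be the matrix indexed by $B\times B$ with $M_{t,o}:=R^{F_{t-1},G_{t-1}}(o)$. If $o\in B$ and $o<t$, then $o\notin G_{t-1}$, so $M_{t,o}=0$. The deletion rule gives $M_{t,t}\ge(1-d)/2\ge2/5$. All entries lie in $[0,6/5]$. Thus
$$\det M\ge(2/5)^b,\qquad\|M\|_2\le6N/5.\tag{5}$$

*Step 2: bound the rank.* At the third-layer state $B$, each memory state gives one outcome law. Let $U\subset\mathbb R^B$ be the span of these laws, so $\dim U\le k$.

Fix $t\in B$ and write $(F,G)=(F_{t-1},G_{t-1})$, so that $B\subseteq F$. Consider the wiring $(B,F\setminus B,G,G)$, or $(B,B,G,G)$ if $F=B$. For $o\in B$, let $x_t(o)$ be $N$ times the probability of first going left and ending at $o$. Every such trajectory passes through the third-layer state $B$. Conditioning on the memory there shows that $x_t\in U$.

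This wiring has the same entry state and the same right branch as $(F,F,G,G)$. The probabilities of trajectories that first go right are therefore unchanged. Hence
$$|x_t(o)+M_{t,o}-1|\le d\quad\text{for all }o\in B.$$

Next consider the wiring $(B,B,O\setminus B,O\setminus B)$, or $(O,O,O,O)$ if $B=O$. Let $x_0$ be $N$ times its outcome law, restricted to $B$. For the same reason, $x_0\in U$. Also, $|x_0(o)-1|\le d$.

Row $t$ of $M$ is thus within $2d$, entry by entry, of $x_0-x_t\in U$. It follows that the $(k+1)$-th largest singular value of $M$ is at most $2dN$.

*Step 3: compare.* Combining this with (5) gives $(2/5)^b\le(6N/5)^k(2dN)^{b-k}$. Therefore
$$2N^2\epsilon_{N,k}=2dN\ge(3N)^{-b/(b-k)}\ge(3N)^{-N/(N-2k)}=9N^2\epsilon_{N,k},$$
a contradiction. ∎

**Lemma 15.** *Let $2k<N$. Consider deterministic MDPs in which a known tree leads from $s_1$ to a separate copy of the gadget for each $b$ in a finite set $\mathcal B$. The wirings of these copies are arbitrary, and everything else is known.*

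*Suppose each $b$ has a preference $\lambda_b$, independent of the wirings, with the following property. Every safe policy with $\mathrm{SubOpt}_{\lambda_b}\le\epsilon$ enters copy $b$ with positive probability, and its conditional outcome law is within $\epsilon_{N,k}$ of uniform in $\ell_\infty$.*

*Then every learner that is $(\epsilon,1/2)$-correct with $k$ memory states needs more than $|\mathcal B|-16^N$ samples.*

*Proof.* Draw the wirings independently and uniformly. An episode or a simulator query depends on at most one wiring. Condition on the learner's randomness and on its $T$ samples. All its answers are now fixed, while at least $|\mathcal B|-T$ untouched wirings remain independent and uniform.

For an untouched $b$, the outcome law of $\widehat\pi_{\lambda_b}$ conditional on entering copy $b$ depends only on the wiring of that copy. By Lemma 14, the stated property fails for at least one wiring. If the copy is never entered, it fails for all wirings.

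The learner therefore succeeds with probability at most $(1-16^{-N})^{|\mathcal B|-T}$. This is at most $1/e<1/2$ when $T\le|\mathcal B|-16^N$. The same bound then holds for some fixed choice of wirings. ∎

### C.2 Proof of Theorem 8

**Construction.** Let $D=\lfloor m/2\rfloor$. In each of the first $D$ steps, the agent chooses a bit. At the first step, it may instead name a wiring. The state records these choices, and each complete sequence leads to its own copy of the gadget. If a wiring was named, the copy uses that wiring. The copies indexed by $\mathcal B=\{0,1\}^D$ have unknown wirings. We take $|\mathcal A|=16^N+2$ and let surplus actions duplicate a fixed available action.

There is one objective for each $(i,a)\in[D]\times\{0,1\}$. It pays $1/2$ if the $i$-th choice is the bit $a$, and another $1/2$ if the outcome is not $N$. If $m$ is odd, we add a zero objective. For $j\in[n]$, cost $j$ is the indicator of outcome $j$, and $\tau_j=1/N$.

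**Properties 1 and 2.** The wirings affect neither the signals nor the optimal action values. Label each state in the first $D$ layers by its step, and label each gadget state by forgetting its copy. The function $Q^w$ depends only on the label and the action, and there are at most $H+3\cdot4^N$ labels.

Every gadget label is reachable under some wiring. Through the named wirings, the uniform policy therefore visits every label–action pair with probability at least $|\mathcal A|^{-4}$.

The baseline always selects a set containing $N$ and finally selects $N$. It has zero cost, so its margin is $1/N$.

**Property 3.** For $b\in\mathcal B$, let $\lambda_b$ put weight $1/D$ on each objective $(i,b_i)$. Choosing $b$ and then a uniform outcome is safe, and it attains the largest safe value of all these objectives at once. For the linear criterion, every safe policy thus satisfies
$$\mathrm{SubOpt}_{\lambda_b}=\frac1{2D}\sum_{i=1}^D\Pr(\text{choice }i\ne b_i)+\frac12\sum_{j=1}^n\Bigl(\frac1N-\Pr(\text{outcome }j)\Bigr).$$
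All terms are nonnegative. If this gap is at most $\epsilon$, the policy misses copy $b$ with probability at most $2D\epsilon$, and its outcome law is within $2\epsilon$ of uniform. Conditional on entering copy $b$, the law is within $(2D+2)\epsilon\le2m\epsilon$ of uniform. Lemma 15 applies with $\epsilon=\epsilon_{N,k}/(2m)$.

For the smooth Tchebycheff criterion, the same policy is optimal. Let $x^*$ be its reward vector. At $x^*$, the terms of the exponential sum on the support of $\lambda_b$ are equal and are the largest. Hence $-\partial_i\Psi_{\lambda_b}(x^*)\ge(\lambda_b)_i/m$ on the support, and the derivative vanishes elsewhere. Every safe reward vector $x$ has $x_i\le x_i^*$ on the support. Convexity gives
$$\Psi_{\lambda_b}(x)-\Psi_{\lambda_b}(x^*)\ge\langle\lambda_b,x^*-x\rangle/m.$$
A gap of at most $\epsilon_{N,k}/(2m^2)$ therefore implies a linear gap of at most $\epsilon_{N,k}/(2m)$, and Lemma 15 applies again. ∎

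## Appendix D. Proof of Theorem 10

Let $N=m+n$. Here $c$ and $C$ denote positive constants that depend only on $m,n,k,\mu,\iota$ and may change between occurrences. Norms are Euclidean.

**Construction.** Consider the positive unit vectors in $\mathbb R^m$ whose largest coordinate is at most twice the smallest. Their coordinates lie in $[1/(2\sqrt m),2/\sqrt5]$. For small $d>0$, choose a $d$-separated subset $\mathcal B$ of these vectors with $|\mathcal B|\ge c\,d^{-(m-1)}$.

For $b\in\mathcal B$, put $x_b:=(b,-\tfrac12\mathbf 1_n)$ and $u_b:=(b,\mathbf 1_n)$. Let $\omega_{b,1},\dots,\omega_{b,N}$ be unit vectors forming a regular simplex centered at zero in $u_b^\perp$.

A known tree leads to one gadget for each $b$. Outcome $o$ of that gadget pays the signal vector $x_b+(d/4)\omega_{b,o}$. For small $d$, all rewards and costs lie in $[0,1]$. One further path pays no reward and pays $1/2-1/(2N)$ for each cost at the last step. With all thresholds equal to $1/2$, this path is a baseline with margin $1/(2N)$. Neither the critics nor the values $V_i^*$ depend on the wirings.

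Fix $b$, and let $X$ be the signal vector of an episode. Inside copy $b$, we have $\langle u_b,x_b-X\rangle=0$. Inside a copy $b'\ne b$,
$$\langle u_b,x_b-X\rangle\ge\tfrac12\|b-b'\|^2-\tfrac d4\|b-b'\|\ge\tfrac14\|b-b'\|^2,$$
and $\|X-x_b\|\le\frac54\|b-b'\|$. On the baseline path, the inner product is at least $1/2$. Hence, outside copy $b$,
$$\langle u_b,x_b-X\rangle\ge c\max\{d^2,\|X-x_b\|^2\}.\tag{6}$$

**The preference $\lambda_b$.** The vector $x_b$ is safely attainable, so $\delta_i:=V_i^*+\iota-b_i$ lies in $(0,2]$. Each map $t\mapsto te^{t\delta_i/\mu}$ increases continuously from zero to infinity. As in the coverage argument of Li et al. (2026), the intermediate value theorem gives $\lambda=\lambda_b\in\Delta_m$ such that $\lambda_ie^{\lambda_i\delta_i/\mu}$ is proportional to $b_i$. The entries of $\lambda$ differ by a factor of at most $2e^{2/\mu}$, so each is at least $c$.

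Let $E:=\exp(\Psi_\lambda/\mu)$. On $[0,1]^m$, its Hessian is diagonal with entries at least $c$. Also, $E(b)\le C$ and $\nabla E(b)=-\theta b$ for some $\theta\ge c$.

**Near-optimal policies.** Take a safe policy with reward vector $x$ and $\mathrm{SubOpt}_\lambda\le\epsilon\le1$. Since $\Psi_\lambda(x)\le\Psi_\lambda(b)+\epsilon$, strong convexity gives
$$\theta\langle b,b-x\rangle+c\|x-b\|^2\le E(x)-E(b)\le C\epsilon.$$
Moreover,
$$\langle b,b-x\rangle=\mathbb E\langle u_b,x_b-X\rangle+\sum_{j=1}^n\bigl(\tfrac12-V_j^c\bigr),$$
and all terms on the right are nonnegative. Let $I$ be the event of entering copy $b$. Combining these displays with (6) yields
$$\|\mathbb EX-x_b\|\le C\sqrt\epsilon,\qquad\Pr(I^c)\le C\epsilon/d^2,\qquad\mathbb E\bigl[\|X-x_b\|\mathbf 1_{I^c}\bigr]\le C\sqrt\epsilon.$$

Set $d=C_1\sqrt\epsilon$ for a large constant $C_1$, so that $\Pr(I)\ge1/2$. Let $q\in\Delta_N$ be the outcome law conditional on $I$. The first and third bounds give
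$$\Bigl\|\sum_oq_o\omega_{b,o}\Bigr\|\le C\sqrt\epsilon/d=C/C_1.$$
For a regular simplex, the left side equals $\sqrt{N/(N-1)}\,\|q-\mathbf 1/N\|$. A sufficiently large $C_1$ thus makes $q$ lie within $\epsilon_{N,k}$ of uniform.

Lemma 15 now gives a lower bound of $|\mathcal B|-16^N$. This is at least $c\,\epsilon^{-(m-1)/2}$ for all sufficiently small $\epsilon$. ∎
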